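# On the Fundamental Limits of Learned Bloom Filter Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned Bloom filter (LBF) pairs a trained model with a bit array in which every key sets some bits. Existing optimizations tune thresholds and hash counts, but keep the hash functions random and the query rule fixed. We determine what is possible when the model, the hash functions and the query rule are all arbitrary. Let the array have $c$ bits per key, and let $D$ be the KL divergence between the score distributions of members and nonmembers. For large $c$, the optimal false positive rate jumps when the model size reaches $2^{-c\ln 2}$ bits per key, up to factors polynomial in $c$. Below this size, it is asymptotically $2^{-c\ln 2-D}$, so known designs are optimal. Above it, one array with a checksum achieves $(e+o(1))2^{-c-D}$, within a constant factor of the limit for any data structure of that size. We also find the exact region of achievable per-region error exponents. It shows that one shared array can be exponentially more accurate than any design with a separate array for each score region.

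## 1. Introduction

The Bloom filter (BF) (Bloom, 1970) answers membership queries from a small bit array, at the price of occasional false positives. It uses about 44% more space than the information-theoretic minimum (Carter et al., 1978). The learned Bloom filter (LBF) (Kraska et al., 2018; Mitzenmacher, 2018) adds a model trained on the keys and lets the model steer the use of the array.

A line of work optimizes this combination. The paper *On Optimal Learned Bloom Filter Design* (Anonymous, n.d.) asks for the optimum over the entire design space. With $c$ bits per key and score divergence $D$, its relaxed optimization gives the false positive rate (FPR) $2^{-c\ln 2-D}$. It obtains the same value whether the score regions share one backup filter or use several.

That analysis assumes random hash functions and accepts an item whenever all its bits are set. A trained model can do more. It can choose the hash functions to suit the keys, as Kraska et al. already proposed, and it can interpret the array as a whole.

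We allow all of these possibilities and keep only the defining feature of a BF: the array is the union of the bit patterns of the keys. We prove three results.

1. **Small models cannot improve on known designs.** If the part of the model fitted to the keys has at most $c^{-7}2^{-c\ln2-D}$ bits per key, the optimal FPR is asymptotically $2^{-c\ln2-D}$ (Theorem 3.1).
2. **Slightly larger models remove the 44% overhead.** With $c^{18}2^{-c\ln2-D}$ model bits per key, still a vanishing amount, the optimal FPR is $\Theta(2^{-c-D})$ (Theorem 3.2).
3. **Sharing can be necessary.** We characterize the achievable per-region FPR exponents (Theorem 4.1). Shared and separate arrays are equivalent at the two extremes of model size, but need not be in between.

Section 2 reviews background and related work. Section 3 establishes the threshold. Section 4 compares single and multiple backup filters, and Section 5 gives a numerical example. Section 6 concludes. All proofs are in the Appendix.

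## 2. Technical Preliminaries and Related Work

### 2.1. Standard Bloom Filter

A BF stores $n$ keys in $m=cn$ bits. Each key sets $k$ random positions, and a query is accepted if all its positions are set. As $n\to\infty$, the FPR tends to $(1-e^{-k/c})^k$. This is at least $2^{-c\ln2}$, with equality at $k=c\ln2$. Static filters that give up the Bloom array reach the optimal value $2^{-c}$ for integer $c$ (Dietzfelbinger & Pagh, 2008; Porat, 2009).

### 2.2. Learned Bloom Filter

In an LBF, an oracle scores each item, and thresholds divide the scores into $r$ regions. Let $p_j$ and $q_j$ be the probabilities that a member and a nonmember fall in region $j$. Put $D\triangleq\sum_jp_j\log_2(p_j/q_j)$. Two rates recur below:

$$\Phi_{\rm B}\triangleq 2^{-c\ln2-D},\qquad \Phi_{\rm I}\triangleq 2^{-c-D}.$$

*Table 1. Main notation.*

| Symbol | Meaning |
|---|---|
| $n,\ m,\ c$ | number of keys, array size, $m/n$ |
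| $\ell$ | size in bits of the model fitted to the keys |
| $U_j,\ \mu_j$ | region $j$ and the distribution of items within it |
| $M_\theta(x)$ | mask of $x$, i.e., the bits it sets under model $\theta$ |
| $\psi(u)$ | $-\ln(1-e^{-u})$ |
| $\chi(u)$ | $u+(e^u-1)\psi(u)$ |
| $\lambda_T,\ \bar\lambda$ | $\sum_{j\in T}\lambda_j$ and $\sum_j\lambda_j$, for a vector $\lambda$ |

### 2.3. Prior Work on the Limits of Learned Bloom Filters

Bruck et al. (2006) let the number of hash functions depend on the item. Dai & Shrivastava (2020) and Vaidya et al. (2021) developed the shared and partitioned LBF architectures, and Sato & Matsui (2023) accelerated the construction of the latter. Bercea et al. (2022) proved a space lower bound for all filters with known key and query distributions. Their Bloom-type construction is within a factor $\log_2e$ of it, plus a linear term. We determine how large a model must be to remove this factor from a Bloom array.

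The closest techniques come from group testing, where each bit is a pooled test. Damaschke & Schliep (2018) discuss the connection with Bloom filters. Mézard et al. (2008) and Aldridge (2019) used correlation inequalities to find *disguised* items, whose presence changes no test. Scarlett & Cevher (2016) showed that approximate recovery is possible at the counting bound. Coja-Oghlan et al. (2020a,b) proved that exact recovery of $N^\vartheta$ defectives among $N$ items takes asymptotically

$$\max\{\vartheta/\ln^22,\ (1-\vartheta)/\ln2\}\,N^\vartheta\ln N$$

tests. The two constraints in our Theorem 4.1 descend from these two terms. McMorrow & Scarlett (2025) treat one-sided recovery.

We borrow the disguise argument, and the combination of counting and expansion used to analyze random designs. The lower bounds cited above concern tests fixed before the defective set is drawn. Here the masks and the decoder may depend on the keys, so the argument must hold for exponentially many designs at once. We also determine the FPR up to a constant factor, which requires more than leading-order space bounds, and we treat heterogeneous regions.

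## 3. Limits of Learned Bloom Filter Design: the Case of Fixed Score Distributions

### 3.1. System Model and Problem Formulation

The universe is divided into regions $U_1,\dots,U_r$, carrying nonatomic probability measures $\mu_j$. The key set $\mathcal S$ consists of $n$ independent samples from $P=\sum_jp_j\mu_j$. Nonmember queries follow $Q=\sum_jq_j\mu_j$. All $p_j$ and $q_j$ are positive. Thus the regions capture the whole distributional difference between members and nonmembers.

The regions, the distributions and a random seed independent of $\mathcal S$ are available for free. For each seed, an $(m,\ell)$-*design* consists of three arbitrary measurable components:

- a training rule that maps $\mathcal S$ to a model $\theta\in\{0,1\}^\ell$;
- masks $M_\theta(x)\subseteq[m]$, which produce the array $B=\bigcup_{x\in\mathcal S}M_\theta(x)$;
- a query rule that accepts a set $A=A(\theta,B)$, always containing $\mathcal S$.

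The FPR in region $j$ is $\Phi_j=\mathbb E\,\mu_j(A)$. Our problem is

$$\mathbf P:\quad \Phi^*\triangleq\inf_{(m,\ell)\text{-designs}}\ \sum_{j}q_j\Phi_j .$$

This formulation covers sandwiched, adaptive and partitioned LBFs, as well as learned hash functions.

"For large $c$ and $n$" means for every sufficiently large $c$ and all $n\ge n_0(c)$. We omit rounding of quantities that grow with $n$.

### 3.2. Below the Threshold

**Theorem 3.1.** *Fix $p$, $q$ and $\delta>0$. For large $c$ and $n$, if $\ell\le c^{-7}\Phi_{\rm B}\,n$, then*

$$(1-\delta)\Phi_{\rm B}\le\Phi^*\le(1+\delta)\Phi_{\rm B}.$$

*Moreover, for every fixed $c\ge1$, if $\ell=o(n)$, then $\Phi^*\ge\Phi_{\rm B}-o(1)$.*

The scale $\Phi_{\rm B}n$ has a simple explanation. In an optimally tuned BF, about this many keys are disguised. The array cannot distinguish them from the other items whose masks it contains. To reject those other items, the model must itself identify the disguised keys. The proof shows that choosing the masks after seeing the keys does not avoid this cost.

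### 3.3. Above the Threshold

The following *checksum filter* shows that this is essentially the only obstacle. Split $U_j$ into $N_j$ cells of equal measure, called *fingerprints*. Give each fingerprint a mask of $k$ independent uniform positions and an independent uniform tag modulo a prime $\Pi>n$.

**Algorithm 1** Checksum filter

> **Model:** the number $n_j$ of keys in each region, and one checksum modulo $\Pi$.
>
> **Insert $x$:** set the bits of its fingerprint's mask, increment its region's counter, and add its fingerprint's tag to the checksum.
>
> **Query $x$:** call a multiset of fingerprints an *explanation* if it has $n_j$ elements from each region $j$ and the union of its masks is $B$. Accept if the fingerprint of $x$ occurs in an explanation whose tags sum to the checksum.

The true multiset always qualifies, so there are no false negatives. The checksum acts as a random bin in the sense of Slepian & Wolf (1973).

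**Theorem 3.2.** *Fix $p$, $q$ and $\delta>0$. For large $c$ and $n$, if $\ell\ge c^{18}\Phi_{\rm B}\,n$, then*

$$2^{-\ell/n}\,\Phi_{\rm I}\le\Phi^*\le(e+\delta)\,\Phi_{\rm I}.$$

*The checksum filter attains the upper bound with one array, $k=\lfloor c\ln2\rfloor$ in every region, and $N_j$ proportional to $q_j$.*

Insertions never read the array. Two filters with the same seed and at most $n$ keys in total can be merged by taking the union of their arrays and adding their counters and checksums. The query rule is an exhaustive search, and we make no claim about its running time.

### 3.4. The Overall Trade-off

The two theorems locate a jump at $\ell=\Phi_{\rm B}n$, up to factors polynomial in $c$. For a small target FPR $\Phi$, the necessary number of bits per key below the jump is

$$\frac{\log_2(1/\Phi)-D}{\ln2}+o(1).$$

Above it, $\log_2(1/\Phi)-D+\log_2e+o(1)$ bits per key suffice, including the model.

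In the conventional architecture, a model pays for itself only if it has fewer than $nD/\ln2$ bits (Anonymous, n.d.). In the full design space, a model of vanishing relative size is worth about $0.44m$ array bits, even when $D=0$.

## 4. Limits of Learned Bloom Filter Design: Single versus Multiple Backup Filters

A strong oracle calls for very different FPRs in different regions. The same model can then be above the threshold for some regions and below it for others.

Fix $p$ and $\gamma>0$. Call $y\in[0,\infty)^r$ *achievable at level $\gamma$* if, for every $\delta>0$ and for large $c$ and $n$, some design satisfies

$$\ell\le e^{-(\gamma-\delta)c}\,n\qquad\text{and}\qquad\Phi_j\le e^{-(y_j-\delta)c}\quad\text{for all }j.$$

This definition does not involve $q$, which may therefore vary with $c$.

**Theorem 4.1.** *A vector $y$ is achievable at level $\gamma$ if and only if some finitely supported random vector $\lambda\in[0,\infty)^r$ satisfies*

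$$p_j\min\{y_j,\gamma\}\le\mathbb E\big[\lambda_j\,\psi(\bar\lambda)\big]\qquad\text{for all }j,\tag{1}$$

$$\sum_{j\in T}p_jy_j\le\mathbb E\big[e^{-\bar\lambda}\chi(\lambda_T)\big]\qquad\text{for all }T\subseteq[r].\tag{2}$$

Here $\lambda_j$ is the expected number of keys from region $j$ that set a randomly chosen bit. Constraint (1) accounts for disguised keys. Constraint (2) has the form of a multiple-access capacity bound. It limits the information that the array carries about the regions in $T$ when all other keys are known.

Call a design *disjoint* if, for each seed and model, no bit belongs to masks from two different regions. Its model and query rule may still be common to all regions.

**Corollary 4.2.** *A vector $y$ is achievable at level $\gamma$ by disjoint designs if and only if*

$$\sum_jp_j\max\Big\{\frac{y_j}{\ln2},\ \frac{\min\{y_j,\gamma\}}{\ln^22}\Big\}\le1.\tag{3}$$

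*For unrestricted designs, the following hold.*

- *If all $y_j\le\gamma$, then $y$ is achievable if and only if $\sum_jp_jy_j\le\ln^22$.*
- *If all $y_j\ge\gamma/\ln2$, then $y$ is achievable if and only if $\sum_jp_jy_j\le\ln2$.*

*In these two cases, both a single shared array and a disjoint design are optimal.*

The first case extends the equivalence found by Anonymous (n.d.) to all designs, at the level of exponents. Between the two cases, the equivalence can fail.

## 5. A Numerical Example

Let $p=(\frac12,\frac12)$ and $\gamma=\ln^22$. Take a single array with $\lambda_1=\lambda_2=\frac12\ln2$, and let

$$y=\big(\ln^22,\ \chi(\tfrac12\ln2)\big)\approx(0.480,\ 0.855).$$

Both instances of (1) hold with equality, as does (2) for $T=\{2\}$. The remaining constraints are $0.241\le0.427$ and $0.668\le0.693$, after conservative rounding. Hence $y$ is achievable. The left side of (3) is about $1.117$, so every disjoint design needs over 11% more space.

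At equal space, take $q_1=e^{-(y_2-y_1)c}$. The shared array has overall FPR exponent $y_2>0.85$. Exponent $0.80$ would require the vector $(0.80-y_2+y_1,\ 0.80)$, for which the left side of (3) exceeds $1.01$. Every disjoint design is therefore worse by a factor exponential in $c$.

## 6. Conclusion

We have characterized the accuracy of learned Bloom filters with arbitrary training, hashing and query rules. The factor $\ln2$ survives every sufficiently small model and disappears with a slightly larger one. When regions lie on different sides of this threshold, sharing the array can be essential.

Three questions remain open: the exact power of $c$ at the threshold, whether the factor $e$ in Theorem 3.2 is necessary, and whether that theorem can be attained with fast queries. Our upper bounds are asymptotic and do not establish an improvement at practical values of $c$.

## References

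Aldridge, M. Individual testing is optimal for nonadaptive group testing in the linear regime. *IEEE Trans. Inf. Theory*, 2019.

Anonymous. On optimal learned Bloom filter design. Manuscript submitted to ICML, n.d.

Bercea, I. O., Houen, J. B. T., and Pagh, R. Daisy Bloom filters. *arXiv:2205.14894*, 2022.

Bloom, B. H. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM*, 1970.

Bruck, J., Gao, J., and Jiang, A. Weighted Bloom filter. In *Proc. ISIT*, 2006.

Carter, L., Floyd, R., Gill, J., Markowsky, G., and Wegman, M. Exact and approximate membership testers. In *Proc. STOC*, 1978.

Coja-Oghlan, A., Gebhard, O., Hahn-Klimroth, M., and Loick, P. Information-theoretic and algorithmic thresholds for group testing. *IEEE Trans. Inf. Theory*, 2020a.

Coja-Oghlan, A., Gebhard, O., Hahn-Klimroth, M., and Loick, P. Optimal group testing. In *Proc. COLT*, 2020b.

Dai, Z. and Shrivastava, A. Adaptive learned Bloom filter (Ada-BF). In *Proc. NeurIPS*, 2020.

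Damaschke, P. and Schliep, A. An optimization problem related to Bloom filters with bit patterns. In *Proc. SOFSEM*, 2018.

Dietzfelbinger, M. and Pagh, R. Succinct data structures for retrieval and approximate membership. In *Proc. ICALP*, 2008.

Finner, H. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.

Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

Kleitman, D. J. and Winston, K. J. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.

Kraska, T., Beutel, A., Chi, E. H., Dean, J., and Polyzotis, N. The case for learned index structures. In *Proc. SIGMOD*, 2018.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

McMorrow, D. and Scarlett, J. Optimal non-adaptive group testing with one-sided error guarantees. *arXiv:2506.10374*, 2025.

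Mézard, M., Tarzia, M., and Toninelli, C. Group testing with random pools: phase transitions and optimal strategy. *J. Stat. Phys.*, 2008.

Mitzenmacher, M. A model for learned Bloom filters and optimizing by sandwiching. In *Proc. NeurIPS*, 2018.

Porat, E. An optimal Bloom filter replacement based on matrix solving. In *Proc. CSR*, 2009.

Sato, A. and Matsui, Y. Fast partitioned learned Bloom filter. In *Proc. NeurIPS*, 2023.

Scarlett, J. and Cevher, V. Phase transitions in group testing. In *Proc. SODA*, 2016.

Slepian, D. and Wolf, J. K. Noiseless coding of correlated information sources. *IEEE Trans. Inf. Theory*, 1973.

Vaidya, K., Knorr, E., Mitzenmacher, M., and Kraska, T. Partitioned learned Bloom filters. In *Proc. ICLR*, 2021.

## A. Auxiliary Facts

"With high probability" (w.h.p.) and $o(1)$ refer to $n\to\infty$ with everything else fixed. A term $o_c(1)$ tends to zero as $c\to\infty$. Constants in $O(\cdot)$ depend on neither $c$ nor $n$. We set $0\cdot\psi(0)=0$.

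We use three inequalities for independent random variables $X_v$.

- **Harris (1960).** Increasing events $\mathcal E_i$ satisfy $\Pr[\bigcap_i\mathcal E_i]\ge\prod_i\Pr[\mathcal E_i]$.
- **Finner (1992).** Let $f_a\ge0$ be functions with weights $w_a\ge0$. If, for every $v$, the functions depending on $X_v$ have total weight at most 1, then $\mathbb E\prod_af_a^{w_a}\le\prod_a(\mathbb Ef_a)^{w_a}$.
- **McDiarmid (1989).** If changing one of $L$ variables changes $f$ by at most $d$, then $\Pr[|f-\mathbb Ef|\ge t]\le2e^{-2t^2/(Ld^2)}$.

We also need the standard bounds

$$u\psi(u)\le\ln^22,\qquad e^{-u}\chi(u)\le\ln2.\tag{4}$$

Both are equalities at $u=\ln2$. The first is the usual BF optimization. The second holds because $e^{-u}\chi(u)$ is the binary entropy of $e^{-u}$ in nats.

Since $\chi'(u)=e^u\psi(u)=\sum_{i\ge1}e^{-(i-1)u}/i$, the function $\chi$ is increasing and strictly concave. Finally, $\psi'(v)=-1/(e^v-1)$ and $v^2\le e^v-1$ give

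$$u\psi((1-\eta)u)\le u\psi(u)+4\eta\qquad(0\le\eta\le\tfrac12).\tag{5}$$

## B. Proof of Theorem 3.1

The following lemma also supplies the converse in Theorem 4.1. Let $p_0=\min_jp_j$.

**Lemma B.1.** *Fix $c\ge1$, $\beta\in(0,1]$ and $\eta\in(0,\frac14]$. Put*

$$\Lambda=2+\ln\frac{ec}{\beta},\qquad b=\Lambda+1+\psi(\eta),\qquad\tau=\frac{2\beta c\Lambda^3}{\eta^2p_0^2},$$

*and assume $\beta\Lambda^2b^2\le\eta^3p_0$. Uniformly over designs with $\ell\le\beta n$, w.h.p. there are vectors $\lambda_1,\dots,\lambda_m\in[0,\infty)^r$ such that, for all $j$ and $T$,*

$$(1-2\eta)\,p_j\ln\frac{1-3\eta}{\mu_j(A)+2\tau}\le\frac1n\sum_i\lambda_{ij}\psi(\bar\lambda_i)+4\eta c,\tag{6}$$

$$(1-3\eta)\sum_{j\in T}p_j\ln\frac{1-2\eta}{\mu_j(A)}\le\frac1n\sum_ie^{-\bar\lambda_i}\chi(\lambda_{iT})+2\eta c+1.\tag{7}$$

*For a disjoint design, each $\lambda_i$ has at most one nonzero coordinate.*

*Proof.* Fix the seed.

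**Step 1: removing heavily used bits.** We use a greedy description in the spirit of Kleitman & Winston (1982). For a model $\theta$ and a set $J\subseteq[m]$, let

$$U'=\{x:M_\theta(x)\cap J=\emptyset\}.$$

Call bit $i$ *heavy* if $nP\{x\in U':i\in M_\theta(x)\}>\Lambda$. With $s=\beta n$, the number of pairs $(\theta,J)$ having $|J|\le s$ is at most

$$2^\ell(em/s)^s\le e^{s(\Lambda-1)}.\tag{8}$$

Start with the trained $\theta$ and $J=\emptyset$. While some currently heavy bit is zero in the array, add it to $J$. No key ever leaves $U'$, and each step removes $P$-mass greater than $\Lambda/n$ from $U'$.

A fixed set of mass $u$ contains no key with probability at most $e^{-nu}$. By (8), the procedure reaches $s$ steps with probability at most $e^{-s}$. Since $\beta\Lambda<\eta p_0$, the same union bound shows that w.h.p. it ends with $P(U')\ge1-\eta p_0$.

Now fix any pair with $|J|\le s$ and $P(U')\ge1-\eta p_0$. Let $M'(x)$ be $M_\theta(x)$ with the heavy bits removed, and define

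$$\tilde B=\{\text{heavy bits}\}\cup\bigcup_{x\in\mathcal S}M'(x),\qquad\tilde A=A(\theta,\tilde B).$$

For the pair found by the procedure, $\tilde B=B$ and $\tilde A=A$.

Put $K=c\Lambda/(\eta p_0)$ and $G=\{x\in U':|M'(x)|\le K\}$. Since $\int_{U'}|M'|\,dP\le c\Lambda$, Markov's inequality gives $\mu_j(G)\ge1-2\eta$. Write $G_j=G\cap U_j$ and set

$$\lambda_{ij}=nP\{x\in G_j:i\in M'(x)\}.$$

Then $\bar\lambda_i\le\Lambda$, and the assertion about disjoint designs holds.

Call an outcome *bad* if $\mathcal S\subseteq\tilde A$ but (6) or (7) fails for $\tilde A$. Replace $\mathcal S$ by a Poisson process of intensity $nP$. We show that a bad outcome has probability $O(e^{-2s\Lambda})$. Conditioning on exactly $n$ keys costs a factor $O(\sqrt n)$, so a union bound using (8) then proves the lemma.

**Step 2: many items are disguised.** Independently mark each key *late* with probability $\eta$, and *early* otherwise. Classify keys in $G$ by region, mark and mask $M'$. The counts of these finitely many types are independent.

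Let $V$ consist of the $x\in G_j$ whose mask $M'(x)$ is covered by the early keys in $G$. The inequalities of Harris and Jensen give

$$\begin{aligned}\mathbb E\mu_j(V)&\ge\int_{G_j}\prod_{i\in M'(x)}\big(1-e^{-(1-\eta)\bar\lambda_i}\big)\,d\mu_j(x)\\&\ge(1-2\eta)\exp\Big(-\frac{\sum_i\lambda_{ij}\psi((1-\eta)\bar\lambda_i)}{(1-2\eta)np_j}\Big).\end{aligned}\tag{9}$$

Write $\mu_j(V)=\sum_a\nu_aI_a$. Here $a$ ranges over masks, $\nu_a$ is the $\mu_j$-mass of the items in $G_j$ with mask $a$, and $I_a$ indicates that $a$ is covered. Each type touches at most $K$ bits, so it affects terms of total mass at most $d=K\Lambda/(np_0)$. Finner's inequality, applied to $e^{-\eta I_a}$ with weights $\nu_a/d$, yields

$$\mathbb Ee^{-\eta\mu_j(V)/d}\le\exp\big(-(\eta-\eta^2/2)\,\mathbb E\mu_j(V)/d\big).$$

Therefore

$$\Pr\big[\mu_j(V)\le(1-\eta)\mathbb E\mu_j(V)-\tau\big]\le e^{-\eta\tau/d}=e^{-2s\Lambda}.$$

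**Step 3: almost all disguised items are accepted.** Condition on the early keys and on the late keys outside $V$. Late keys in $V$ do not change $\tilde B$, so $\tilde A$ is now determined. If $\mu_j(V\setminus\tilde A)>\tau$, the probability that this set contains no late key is at most $e^{-\eta np_0\tau}\le e^{-2s\Lambda}$.

Outside the two exceptional events, $\mathcal S\subseteq\tilde A$ implies $\mu_j(\tilde A)+2\tau\ge(1-\eta)\mathbb E\mu_j(V)$. Together with (9) and (5), this gives (6).

**Step 4: the information in the array.** Fix $T$ and let $G_T=\bigcup_{j\in T}G_j$. Call a bit *open* if it is in $M'(x)$ for no key $x\in G\setminus G_T$. For an open bit $i$, let $z_i$ indicate that it is in $M'(x)$ for some key $x\in G_T$. Define

$$Y=\sum_{i\text{ open}}\big[z_i\,\psi(\lambda_{iT}+\eta)+(1-z_i)(\lambda_{iT}+\eta)\big].$$

The contribution of bit $i$ lies in $[0,b]$ and has expectation at most $e^{-\bar\lambda_i}\chi(\lambda_{iT})+\eta$. Each type affects at most $K$ bits. Finner's inequality with weights $1/K$ and Hoeffding's lemma give $\mathbb Ee^{t(Y-\mathbb EY)/K}\le e^{mt^2b^2/(8K)}$. Hence

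$$\Pr[Y>\mathbb EY+\eta m]\le e^{-2\eta^2m/(Kb^2)}\le e^{-2s\Lambda}.$$

Also, the number $n'_j$ of keys in $G_j$ is at least $(1-3\eta)np_j$, except with probability $e^{-\eta^2np_0/2}\le e^{-2s\Lambda}$.

Condition on the keys outside $G_T$ and on the numbers $n'_j$. Both $\tilde A$ and $Y$ are now functions of $z$, and $\sum_ze^{-Y(z)}=1$. Put $\alpha_j(z)=\mu_j(\tilde A(z)\cap G)/\mu_j(G)$.

For fixed $z$, all keys in $G_T$ lie in $\tilde A(z)$ with probability $\prod_{j\in T}\alpha_j(z)^{n'_j}$. Sum over the $z$ for which this product is below $e^{-Y(z)-n}$. Except with probability $e^{-n}\le e^{-2s\Lambda}$, the inclusion $\mathcal S\subseteq\tilde A$ therefore implies

$$\sum_{j\in T}n'_j\ln(1/\alpha_j)\le Y+n.$$

Since $\alpha_j\le\min\{1,\mu_j(\tilde A)/(1-2\eta)\}$, inequality (7) follows. □

We now prove the theorem. Sum (6) over $j$, and apply (4) and the weighted AM–GM inequality. W.h.p.,

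$$Q(A)+2\tau\ge\prod_j\Big(\frac{q_j(\mu_j(A)+2\tau)}{p_j}\Big)^{p_j}\ge(1-3\eta)\,2^{-D}\exp\Big(-\frac{c\ln^22+4r\eta c}{1-2\eta}\Big).$$

Choose $\eta=c^{-5/4}$ and $\beta=c^{-7}\Phi_{\rm B}$. Then $\Lambda=O(c)$, the hypothesis of the lemma holds for large $c$, and $\tau=O(c^{-1/2}\Phi_{\rm B})$. Thus $Q(A)\ge(1-O(c^{-1/4}))\Phi_{\rm B}$ w.h.p. For fixed $c$ and $\ell=o(n)$, instead let $\beta\to0$ and then $\eta\to0$.

For the upper bound, use a partitioned LBF (Vaidya et al., 2021). Give region $j$ a standard BF with $np_jc_j$ bits and $\lfloor c_j\ln2\rfloor$ hash functions, where

$$c_j=c+\frac{D-\log_2(p_j/q_j)}{\ln2}.$$

The sizes sum to $m$. Since $u\psi(u)$ is stationary at $\ln2$, region $j$ has FPR $(1+O(1/c))2^{-c_j\ln2}$. Finally, $\sum_jq_j2^{-c_j\ln2}=\Phi_{\rm B}$. □

## C. Analysis of the Checksum Filter

We analyze a more general filter that serves both Theorems 3.2 and 4.1.

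**Construction.** Fix weights $w_a>0$ summing to 1, vectors $\lambda_a\in[0,\infty)^r$, numbers $z_j>0$, and a set $\mathcal H\subseteq[r]$. None depends on $c$. Split the array into subarrays of sizes $m_a=w_am$.

Region $j$ has $N_j=\Theta(e^{cz_j})n$ fingerprints. Each receives $k_{aj}=cw_a\lambda_{aj}/p_j+O(1)$ independent uniform positions in subarray $a$, with $k_{aj}=0$ when $\lambda_{aj}=0$. Put

$$N=\sum_jN_j,\qquad\kappa=\max_j\sum_ak_{aj}=O(c),\qquad\sigma_j=\frac1{p_j}\sum_aw_a\lambda_{aj}\psi(\bar\lambda_a).$$

Assume $\sigma_j>0$ for all $j$, and $z_j<\sigma_j$ for $j\notin\mathcal H$.

A fingerprint is *covered* if its mask lies in $B$, and *fresh* if it belongs to no key. Outside $\mathcal H$, the filter accepts all covered fingerprints. Let $E$ be the union of their masks.

Within $\mathcal H$, it runs Algorithm 1. The checksum includes only keys from $\mathcal H$. An explanation has $n_j$ fingerprints from each $j\in\mathcal H$, and its masks together with $E$ must have union $B$.

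A bit of a key's mask is *private* if it lies neither in $E$ nor in another key's mask. Let $W_h$ count the keys from $\mathcal H$ with fewer than $h$ private bits.

**Lemma C.1.** *For every $\zeta>0$ there is $\varepsilon>0$ such that, for large $c$, the following hold w.h.p.*

1. *We have $n_j=(p_j+o(1))n$, and $O(e^{-cz_j})n$ keys of region $j$ share a fingerprint with another key.*
2. *The fraction of zeros in subarray $a$ is $e^{-\bar\lambda_a}+O(1/c)$.*
3. *At most $e^{-\Omega(c)}n$ fresh fingerprints outside $\mathcal H$ are covered.*
4. *For $h\le\varepsilon c$, we have $W_h\le O(n)\sum_{j\in\mathcal H}\big(e^{-cz_j}+e^{-c(\sigma_j-\zeta)}\big)$.*

*Proof.* Parts 1 and 2 follow from the usual occupancy expectations and McDiarmid's inequality. Given the keys and their masks, fresh fingerprints of region $j$ are covered independently, each with probability $e^{-c\sigma_j+O(1)}$. This proves part 3.

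For part 4, take $h=\lfloor\varepsilon c\rfloor$ and consider a key of region $j$ with an unshared fingerprint. As $n\to\infty$, the events that its positions are hit by other keys become independent. In subarray $a$, each has probability $1-e^{-\bar\lambda_a}+O(1/c)$. A union bound over $2h$ exempt positions shows that the key has fewer than $2h$ unshared bits with probability at most

$$\binom{\kappa}{2h}e^{-c\sigma_j+O(h)}+o(1)\le e^{-c(\sigma_j-\zeta)},$$

provided $\varepsilon$ is small. Changing one position affects at most three such keys, so their number is concentrated.

It remains to account for covered fresh fingerprints outside $\mathcal H$. Condition on the keys and their masks. The expected number of these fingerprints meeting a given key's mask is $\nu=e^{-\Omega(c)}$. The probability that any one of them meets it twice is $o(1)$. By independence, they hit at least $h$ of its bits with probability at most $\nu^h+o(1)=e^{-\Omega(c^2)}+o(1)$.

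Changing one fresh mask affects the unshared bits of at most $2\kappa$ keys. A second application of McDiarmid's inequality finishes the proof. □

Call an explanation *simple*, of *distance* $t$, if it replaces a set $R$ of $t$ keys by $t$ distinct fresh fingerprints. Let $t_j$ count the replacements in region $j$, and let $\alpha_j=t_j/n_j$. Define the concave function

$$\Gamma(\alpha)=\sum_aw_ae^{-\bar\lambda_a}\chi\Big(\sum_{j\in\mathcal H}\alpha_j\lambda_{aj}\Big)-\sum_{j\in\mathcal H}\alpha_jp_jz_j.$$

**Lemma C.2.** *Fix $\zeta>0$. For large $c$, w.h.p. no simple explanation has $\Gamma(\alpha)\ge\zeta$.*

*Proof.* Condition on the keys, their masks, and all masks outside $\mathcal H$. Fix $R$. Let $B_a$ be the set of ones in subarray $a$. Let $Z_a\subseteq B_a$ contain the bits covered neither by $E$ nor by the retained keys. Put $v_a=\sum_jt_jk_{aj}/m_a$.

The $v_am_a$ new positions must avoid all zeros and hit every bit of $Z_a$. By Poissonization, the expected number of simple explanations removing $R$ is at most

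$$m^{O(1)}\prod_{j\in\mathcal H}\binom{N_j}{t_j}\prod_a\exp\big(-v_a(m_a-|B_a|)-|Z_a|\psi(v_a)\big).\tag{10}$$

Before conditioning on masks, the retained keys of all regions have at most $(\bar\lambda_a-v_a+O(1/c))m_a$ independent positions in subarray $a$. Apply McDiarmid's inequality and a union bound over at most $2^n$ sets $R$. Together with Lemma C.1, this gives w.h.p., for all $R$,

$$|Z_a|/m_a\ge e^{-\bar\lambda_a}(e^{v_a}-1)-O(c^{-1/2}).$$

We also have $|Z_a|\ge0$, and $\min\{u,e^v-1\}\psi(v)\le u\ln(1+1/u)$ for $u>0$. Hence the factor for subarray $a$ in (10) is at most

$$\exp\big(-m_a[e^{-\bar\lambda_a}\chi(v_a)-o_c(1)]\big).$$

Since $\binom{N_j}{t_j}\le e^{cz_jt_j+O(n)}$, expression (10) is at most $e^{-m(\Gamma(\alpha)-o_c(1))}$. Sum over $R$ and apply Markov's inequality. □

**Lemma C.3.** *Let $m_0=\min_am_a$. Suppose that $h\ge8$ is a multiple of 4, that $\xi>0$, and that*

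$$\frac{eN}{2\xi n}\Big(\frac{8e\kappa^2\xi n}{hm_0}\Big)^{h/4}\le\frac12.\tag{11}$$

*Then w.h.p. every simple explanation of distance at most $\xi n$ has distance at most $2W_h$.*

*Proof.* Expose the positions of $u$ distinct fingerprints in order. Call a position a *repeat* if it lands on a bit already hit. The probability of at least $hu/4$ repeats is at most $\binom{\kappa u}{hu/4}(\kappa u/m_0)^{hu/4}$. The probability that this occurs for any set of size $1\le u\le2\xi n$ is therefore at most

$$\sum_{u\le2\xi n}\Big[\frac{eN}{u}\Big(\frac{4e\kappa^2u}{hm_0}\Big)^{h/4}\Big]^u\le\sum_{u\le2\xi n}\Big(\frac{u}{4\xi n}\Big)^u=o(1).$$

In a simple explanation of distance $t\le\xi n$, at least $t-W_h$ removed keys have $h$ or more private bits. These keys have distinct fingerprints, and the fresh fingerprints hit all their private bits. Together they form a set of at most $2t$ fingerprints with at least $h(t-W_h)$ repeats. Thus $h(t-W_h)\le ht/2$. □

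For $h=4\lfloor\varepsilon c/4\rfloor$, the base of the power in (11) is $O(\xi/\varepsilon)$, while $N/n=e^{O(c)}$. So (11) holds for every sufficiently small constant $\xi$ and all large $c$.

**Lemma C.4.** *Let $\omega=e^{-\Theta(c)}$ and $h\ge1$. Suppose that w.h.p. $W_h\le\omega n$ and every simple explanation has distance at most $2W_h$. Then a model of $O(c^2\omega n)$ bits ensures that, w.h.p., $\mu_j(A)\le n_j/N_j$ for all $j\in\mathcal H$.*

*Proof.* Take any explanation, with $t_j$ distinct fresh fingerprints in region $j$. Keep these, together with $n_j-t_j$ keys that represent all its nonfresh fingerprints in that region. The result is a simple explanation. Hence $\sum_jt_j\le2\omega n$.

If the original explanation drops a key with a private bit, a fresh fingerprint must cover that bit. It therefore drops at most $t=(2\kappa+1)\omega n$ keys. It is specified by the dropped and added multisets, so the number of explanations is at most

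$$\binom{N+t}{t}^2=e^{O(c^2\omega n)}.$$

Choose a prime $\Pi$ exceeding $n$ times this bound by a factor at most 2. All multiplicities are below $\Pi$, so each wrong explanation has the correct checksum with probability $1/\Pi$. W.h.p. only the true explanation remains. The counters take $O(\log n)$ further bits. □

## D. Proof of Theorem 3.2

**Lower bound.** This is the standard information argument; compare Carter et al. (1978) and Bercea et al. (2022). Fix the seed and let $X=(\theta,B)$. The keys are independent, so $m+\ell\ge\sum_iI(x_i;X)$, with information measured in bits. The conditional law of $x_i$ is supported on $A$. Therefore

$$I(x_i;X)+D=\mathbb E\,\mathrm{KL}(P_{x_i\mid X}\,\|\,Q)\ge\mathbb E\log_2\frac1{Q(A)}\ge\log_2\frac1{\mathbb EQ(A)}.$$

This gives $\Phi^*\ge2^{-\ell/n}\Phi_{\rm I}$.

**Upper bound.** Fix $\delta'>0$ with $e^{1+\delta'}<e+\delta$. Use one array and set

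$$\mathcal H=[r],\qquad k=\lfloor c\ln2\rfloor,\qquad N=e^{-1-\delta'}2^{c+D}n,\qquad N_j=q_jN.$$

In the notation of Appendix C, we have $\lambda_{1j}=p_j\ln2$, $z_j=\ln2$ and $\sigma_j=\ln^22$. Choose $\varepsilon$ in Lemma C.1 so that $W_h\le2^{-0.6c}n$ for $h=4\lfloor\varepsilon c/4\rfloor$. Let $\xi$ be a sufficiently small constant. We examine simple explanations in three ranges of distance $t$.

*Range $\xi n\le t\le(1-\xi)n$.* With $x=\sum_jp_j\alpha_j=t/n+o(1)$,

$$\Gamma(\alpha)=\tfrac12\chi(x\ln2)-x\ln2.$$

This function of $x$ is strictly concave and vanishes at 0 and 1. It is bounded away from zero on the range, so Lemma C.2 excludes these explanations.

*Range $t>(1-\xi)n$.* We evaluate (10) more precisely. Let $u=n-t$, $\rho=k/c$ and $v=\rho(1-u/n)$. Only $O(2^{-c})n$ keys share fingerprints, so w.h.p. $|B|/m=1-e^{-\rho}+O(2^{-c})$. The retained keys cover at most $ku$ bits. The exponential factor in (10) is therefore at most $\exp(-mF(v)+O(2^{-c}m))$, where

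$$F(v)=ve^{-\rho}+(1-e^{-\rho}-\rho+v)\psi(v).$$

We have $F(\rho)=e^{-\rho}\chi(\rho)=\ln2-O(c^{-2})$ and $\rho F'(\rho)=\rho\psi(\rho)\le\ln^22<\frac12$. For small $\xi$, this gives

$$mF(v)\ge m\ln2-cu/2-O(n/c).$$

Lowering one $t_j$ by 1 multiplies $\binom{N_j}{t_j}$ by $O(2^{-c})$. Also,

$$\ln\prod_j\binom{N_j}{n_j}\le\sum_jn_j\ln\frac{eq_jN}{n_j}=m\ln2-\delta'n+o(n).$$

The expected number of simple explanations in this range is thus at most

$$e^{-\delta'n+O(n/c)}\sum_u\binom nu\big(O(2^{-c}e^{c/2})\big)^u\le e^{-\delta'n+O(n/c)}.$$

For large $c$, it tends to zero.

*Range $t<\xi n$.* Lemma C.3 gives $t\le2W_h\le2^{-c/2}n$. Apply that lemma again with $h=16$ and $\xi=2^{-c/2}$. The left side of (11) is now $O(c^42^{-c/2})$, so $t\le2W_{16}$.

Here $E$ is empty, and $1-e^{-\rho}\le\frac12$. The count of unshared bits in the proof of Lemma C.1 gives, w.h.p.,

$$W_{16}\le O(2^{-c})n+\binom{k}{15}2^{15-k}n+o(n)=O(c^{15}\Phi_{\rm B})\,n.$$

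By Lemma C.4, a model of $O(c^{17}\Phi_{\rm B}n)\le\ell$ bits suffices. W.h.p.,

$$Q(A)\le\sum_jq_j\frac{n_j}{N_j}=\frac nN=e^{1+\delta'}\Phi_{\rm I}.$$

The exceptional event adds $o(1)$ to the FPR. □

## E. Proof of Theorem 4.1

**Necessity.** Let $y$ be achievable. Fix $0<\delta<\gamma$ and $\eta\in(0,\frac14]$, and put $\beta=e^{-(\gamma-\delta)c}$. For large $c$, Lemma B.1 applies with $\tau=O(c^4\beta)$.

By Markov's inequality, with probability at least $\frac12$ we have $\mu_j(A)\le2re^{-(y_j-\delta)c}$ for all $j$. Choose an outcome satisfying these bounds together with (6) and (7). Let $\lambda$ be uniform among its vectors $\lambda_1,\dots,\lambda_m$. Dividing (6) and (7) by $c$ gives (1) and (2), up to errors $O(\delta+\eta)+o_c(1)$.

Consider the map sending $\lambda\in[0,\infty)^r$ to the vector of integrands in (1) and (2). It is continuous, vanishes at the origin, and tends to zero at infinity. Its image, and hence the convex hull of its image, is compact. We may therefore let $c\to\infty$ and then $\delta,\eta\to0$ along subsequences. The limit is a finite convex combination satisfying (1) and (2) exactly.

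**Sufficiency.** Let $\lambda$ equal $\lambda_a$ with probability $w_a$. A region with $y_j=0$ receives empty masks and is always accepted. Setting its loads to zero preserves all constraints, so we ignore such regions.

Take $\delta$ smaller than $\gamma$ and every remaining $y_j$. Apply Appendix C with

$$z_j=y_j-\delta/2,\qquad\mathcal H=\{j:y_j>\gamma\}.$$

By (1), we have $\sigma_j\ge y_j>z_j$ outside $\mathcal H$, and $\sigma_j\ge\gamma$ inside $\mathcal H$. Outside $\mathcal H$, Lemma C.1 gives $\mu_j(A)=O(n/N_j)$ w.h.p.

By (2), the concave function $\Gamma(\alpha)-\frac\delta2\sum_{j\in\mathcal H}p_j\alpha_j$ is nonnegative at every vertex of $[0,1]^{\mathcal H}$. It is therefore nonnegative on the whole cube. For any constant $\xi>0$, Lemma C.2 excludes simple explanations of distance at least $\xi n$.

Apply Lemma C.1 with $\zeta=\delta/2$, and let $h=4\lfloor\varepsilon c/4\rfloor$. Then $W_h=O(e^{-(\gamma-\delta/2)c})n$. For small $\xi$, Lemmas C.3 and C.4 give $\mu_j(A)\le n/N_j$ inside $\mathcal H$, using

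$$O(c^2e^{-(\gamma-\delta/2)c})\,n\le e^{-(\gamma-\delta)c}\,n$$

model bits. Thus $\Phi_j\le O(e^{-cz_j})+o(1)\le e^{-(y_j-\delta)c}$ in every region. □

## F. Proof of Corollary 4.2

For disjoint designs, the necessity argument in Appendix E applies with $\lambda$ restricted to the coordinate axes. Put $w_j=\Pr[\lambda_j>0]$, so that $\sum_jw_j\le1$. Inequalities (1), (2) and (4) give

$$p_j\min\{y_j,\gamma\}\le w_j\ln^22,\qquad p_jy_j\le w_j\ln2.$$

These imply (3).

Conversely, let $w_j$ be the $j$-th summand of (3). With probability $w_j$, let $\lambda$ be $\ln2$ times the $j$-th unit vector, and otherwise let it be zero. This satisfies (1) and (2), and the resulting construction is disjoint.

For the two unrestricted cases, necessity follows from (4). In the first case, sum (1) over $j$. In the second, take $T=[r]$ in (2). Each stated condition coincides with (3), so disjoint designs suffice.

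For a single array and $y\ne0$, take a deterministic $\lambda$ with $\bar\lambda=\ln2$ and $\lambda_j$ proportional to $p_jy_j$. In the first case, $\lambda_j\ge p_jy_j/\ln2$. In the second, $\lambda_j\ge p_jy_j\ge p_j\gamma/\ln2$. Both give (1). Concavity gives $\frac12\chi(u)\ge u$ on $[0,\ln2]$, which proves (2). □
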